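\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dn}{\mathcal{D}^n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{On the Privacy Cost of One Synthetic Database for All Low-Sensitivity Queries under Full-Support Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Ying and Zhang related identifiability, differential privacy and mutual-information privacy when a synthetic database is judged by its Hamming distance from the original. We judge it by its \emph{query distortion}, the largest mean squared error of any fixed query of $\ell_2$-sensitivity one, linear or not. For randomized response this can be nearly quadratic in the number of rows $n$, whatever the post-processing. Let $h(\epsilon)\le n$ be the Hamming distortion of randomized response at level $\epsilon$, and suppose that neighboring databases have prior probabilities within a factor $e^{\epsilon_X}$. For every such prior and every $\epsilon\ge0$, we prove that one mechanism, depending on the prior but not on the query, has query distortion $O(h(\epsilon))$ with identifiability and pure differential privacy levels $\epsilon+O(\epsilon_X\log^*n)$. By comparison, Hamming distortion $h(\epsilon)$ alone forces an identifiability level of at least $\max\{\epsilon,\epsilon_X\}$. The mutual information of the same mechanism exceeds the optimum at distortion $h(\epsilon+2\epsilon_X)$ by at most $O((\epsilon_X\log^*n)^2h(\epsilon))$. For some priors a differential privacy level of order $\epsilon_X$ is necessary. Privacy holds for every input, accuracy is averaged over the prior, and no computational efficiency is claimed.
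\end{abstract}

\section{Introduction}
A synthetic database is released so that analysts can run their own queries on it. Wang, Ying and Zhang \cite{WYZ} compared three ways of measuring the privacy of such a release. They showed that, in a range of Hamming distortions, the best identifiability and differential privacy levels differ by at most a constant $\epsilon_X$ of the prior, and that one mechanism is optimal for both identifiability and mutual information. They left more general distortion measures open.

Hamming distortion says little about the answers to queries. At a constant privacy level a constant fraction of the $n$ rows must change, so it only guarantees error $O(n)$ for a query of sensitivity one, which is the whole range of the query. One would like the sampling error $O(\sqrt n)$. For sums over rows, the noise can be averaged out \cite{WYZ2}. For nonlinear queries on worst-case databases, pure differential privacy forces error $\Omega(n)$ even when the queries are known in advance \cite{De}.

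We show that $\epsilon_X$ controls this obstruction. Once the privacy level exceeds $\epsilon_X$ by a factor of order $\log^*n$, a single synthetic database answers each low-sensitivity query within the order of the sampling error. The setting is as follows.
\begin{itemize}
\item The database $X$ has $n$ rows from a finite domain of size $m$. Its prior $p_X$ has full support and may have arbitrary correlations. As in \cite{WYZ},
\[
\epsilon_X=\max_{x\sim x'}\ln\frac{p_X(x)}{p_X(x')},
\]
where $x\sim x'$ means that the two databases differ in one row.
\item The distortion of a synthetic database $Y$ is $\sup_F\E\|F(X)-F(Y)\|^2$, where $F$ ranges over all vector-valued queries of $\ell_2$-sensitivity one. One choice of $F$ gives the Hamming distortion.
\end{itemize}
Let $h(\epsilon)=n/(1+e^\epsilon/(m-1))$ and $\eta=131\,\epsilon_X\log^*n$, where $\log^*$ is the iterated logarithm. Our results are the following.
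\begin{itemize}
\item[(i)] For every such prior and every $\epsilon\ge0$, some mechanism has distortion at most $Ch(\epsilon)$, with identifiability and differential privacy levels at most $\epsilon+\eta$. Here $C$ is an absolute constant. In particular, the best identifiability level at distortion $D$ satisfies
\[
\epsilon_X\le\epsilon_{\mathrm i}^*(D)\le131\,\epsilon_X\log^*n\qquad\text{for all }D\ge Cn.
\]
The lower bound is the level of a mechanism that releases nothing. If the query is given in advance, an upper bound on $\epsilon_X$ is all that must be known about the prior to obtain mean squared error $O(n)$.
\item[(ii)] The same mechanism can be chosen so that its mutual information exceeds the optimum at distortion $D_0=h(\epsilon+2\epsilon_X)$ by at most $\eta^2D_0$.
\item[(iii)] For each $0<a\le1$ and large $n$, there is a binary prior with $\epsilon_X\le a$ for which every post-processing of randomized response at a fixed level has distortion $\Omega(n^2/\ln^2n)$. There is another for which the best distortion is $\Omega(a^2n^2)$ when the differential privacy level is a small multiple of $a$. By (i), it drops to $O(n)$ at level $O(a\log^*n)$.
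\end{itemize}

\subsection{Related Work}
The framework, the constant $\epsilon_X$ and the lower bounds for Hamming distortion come from \cite{WYZ}. The closest positive result is \cite{WYZ2}, where randomized response and companion estimators serve all statistical queries, which are sums of functions of single rows. Kalantari et al.\ \cite{KSS} study Hamming distortion when the prior is only partly known.

For a given family of linear queries, pure differential privacy \cite{DMNS} is achieved with small error by the net mechanism \cite{BLR} and by random projection \cite{Nik}. Smoothness assumptions on the data have been used for counting queries in \cite{HRS}. For arbitrary low-sensitivity queries, the median mechanism \cite{RR} and boosting \cite{DRV} have error $\sqrt{n\ln m}$ up to logarithmic factors at a constant privacy level. They must be given the queries, and they satisfy only approximate differential privacy, which does not imply identifiability. De \cite{De}, building on \cite{MMP}, proved the linear lower bound for pure privacy mentioned above. Our example in Theorem~\ref{thm:lower}(b) adapts these packing queries to a prior with small $\epsilon_X$.

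Our proof uses several known ideas. We convert Gaussian mechanisms into purely private ones by repairing one coordinate at a time, a method from monotonicity and Lipschitz testing \cite{GGLRS,JR} that was connected to privacy in \cite{DJRT}. The contraction property that we need is the observation of Crandall and Tartar \cite{CT}. The conversion in \cite{LWMW} is accurate on every input but needs $\delta$ to be small in terms of the output space, whereas ours holds on average and does not depend on that space. Lemma~\ref{lem:info} compares total information with the per-row information of \cite{CY}, which is the comparison behind Austin's decomposition into concentrated measures \cite{Aus}. We also use random projections \cite{JL}, the exponential mechanism \cite{MT}, and selection among private candidates in the spirit of \cite{LT}.

\section{Model}
Let $|\mathcal D|=m\ge2$ and let $d$ be the Hamming distance on $\Dn$. A \emph{mechanism} is a conditional pmf $M(y\mid x)$ with $x,y\in\Dn$. We write $M_x$ for $M(\cdot\mid x)$, and $Y$ for the output on input $X\sim p_X$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Let $\log^*n$ be the least $j\ge1$ for which the $j$-fold logarithm of $n$ is at most $1$.

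\subsection{Different Notions of Privacy}
Call $g\colon\Dn\to[0,\infty)$ \emph{$a$-smooth} if $g(x)\le e^ag(x')$ whenever $x\sim x'$. Thus $p_X$ is $\epsilon_X$-smooth.

\begin{definition}[\cite{DMNS,WYZ}]
A mechanism satisfies \emph{$\epsilon$-identifiability} if $p_{X\mid Y}(\cdot\mid y)$ is $\epsilon$-smooth for every $y$ of positive probability. It satisfies \emph{$\epsilon$-differential privacy} ($\epsilon$-DP) if $M(y\mid\cdot)$ is $\epsilon$-smooth for every $y$. It satisfies \emph{$\epsilon$-mutual-information privacy} if $I(X;Y)\le\epsilon$.
\end{definition}

We use the following standard facts without comment. Post-processing and mixing preserve $\epsilon$-DP, and levels add under adaptive composition. If the weights $w_y(\cdot)$ are $b$-smooth and not all zero, then sampling $y$ with probability proportional to $w_y(x)$ is $2b$-DP. Finally, $\epsilon$-DP implies $(\epsilon+\epsilon_X)$-identifiability.

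\subsection{Distortion}
A \emph{query} is a map $F\colon\Dn\to\mathbb R^q$, for any $q$, with $\|F(x)-F(x')\|\le1$ whenever $x\sim x'$.

\begin{definition}
The \emph{query distortion} of a mechanism is $\sup_F\E\|F(X)-F(Y)\|^2$, where the supremum is over all queries.
\end{definition}

The query may depend on the prior and the mechanism, but not on the realized output. Encoding each row by its indicator vector divided by $\sqrt2$ gives a query with $\|F(x)-F(y)\|^2=d(x,y)$. Hence the query distortion lies between $\E\,d(X,Y)$ and $\E\,d(X,Y)^2$.

We often turn an observation $Z$ into a database by drawing $Y$ from the posterior law of $X$ given $Z$. Then $(X,Y)$ is exchangeable, and
\begin{equation}\label{eq:post}
\E\|F(X)-F(Y)\|^2=2\,\E\|F(X)-\E[F(X)\mid Z]\|^2.
\end{equation}

\subsection{Privacy--Distortion Function}
Let $\epsilon_{\mathrm i}^*(D)$, $\epsilon_{\mathrm d}^*(D)$ and $\epsilon_{\mathrm m}^*(D)$ be the infima of the three privacy levels over mechanisms with query distortion at most $D$. \emph{Randomized response} at level $\epsilon\ge0$ is the mechanism
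\[
\mathcal E_\epsilon(y\mid x)=\frac{e^{-\epsilon d(x,y)}}{(1+(m-1)e^{-\epsilon})^n}.
\]
It is $\epsilon$-DP and has Hamming distortion $h(\epsilon)=n/(1+e^\epsilon/(m-1))$. We use this formula for $h$ at all real arguments.

\section{Identifiability versus Differential Privacy}
Query distortion dominates Hamming distortion, so the lower bounds in \cite[Theorem 1 and Lemma 3]{WYZ} apply:
\begin{equation}\label{eq:wyz}
\epsilon_{\mathrm i}^*(D)\ge h^{-1}(D),\qquad\epsilon_{\mathrm d}^*(D)\ge h^{-1}(D)-\epsilon_X\qquad(0<D\le h(0)),
\end{equation}
and $\epsilon_{\mathrm i}^*(D)\ge\epsilon_X$ for every $D$. Our main theorem shows that these bounds are nearly attained.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\ge1$ with the following property. Let $\epsilon_X<\infty$, $\epsilon\ge0$ and $\eta=131\,\epsilon_X\log^*n$. Then some mechanism satisfies $(\epsilon+\eta)$-identifiability and $(\epsilon+\eta)$-DP, makes $(X,Y)$ exchangeable, and has
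\[
\E\|F(X)-F(Y)\|^2\le C\,h(\epsilon)\qquad\text{for every query }F.
\]
\end{theorem}

Taking $\epsilon=0$ gives $\epsilon_X\le\epsilon_{\mathrm i}^*(D)\le\eta$ for $D\ge Cn$. For $0<D\le n/2$ we have $h^{-1}(D/C)\le h^{-1}(D)+\ln2C$, so by \eqref{eq:wyz} both $\epsilon_{\mathrm i}^*(D)$ and $\epsilon_{\mathrm d}^*(D)$ are within $\eta+\ln2C$ of $h^{-1}(D)$.

Knowledge of the prior can be exchanged for knowledge of the query. For a product law $\pi$ with full support on $\Dn$, let $\K_a=\K_a(\pi)$ be the set of laws $p$ such that $p/\pi$ is $a$-smooth. This set is convex and compact. For uniform $\pi$ it consists of the priors with $\epsilon_X\le a$.

\begin{theorem}\label{thm:robust}
For every such $\pi$, every $a\ge0$ and every query $F$, there is a $(128\,a\log^*n)$-DP mechanism with $\E\|F(X)-F(Y)\|^2\le Cn$ under every prior in $\K_a(\pi)$, where $C$ is an absolute constant.
\end{theorem}

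The next theorem shows that randomized response does not suffice, and that a cost of order $\epsilon_X$ cannot be avoided in general.

\begin{theorem}\label{thm:lower}
Let $m=2$ and $0<a\le1$.
\begin{itemize}
\item[(a)] Fix $\epsilon>0$. For all large $n$ there are a prior with $\epsilon_X\le a$ and a scalar query on which every post-processing of $\mathcal E_\epsilon$ has mean squared error at least $c(a,\epsilon)\,n^2/\ln^2n$, where $c(a,\epsilon)>0$.
\item[(b)] There is an absolute $c>0$ such that, for $n\ge1/(ca^2)$, some prior with $\epsilon_X\le a$ has $\epsilon_{\mathrm d}^*(ca^2n^2)\ge ca$ and $\epsilon_{\mathrm m}^*(ca^2n^2)\ge ca^2n$.
\end{itemize}
\end{theorem}

The proofs are in the appendix. For Theorem~\ref{thm:main}, with $\epsilon=0$ and $\epsilon_X$ of constant order, the steps are as follows.
\begin{itemize}
\item By the minimax theorem, it is enough to treat one query $F$ of unbounded dimension. Observing $F(X)$ in Gaussian noise of constant variance gives posterior variance $O(n)$, by Lemma~\ref{lem:info}. This observation is not purely private.
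\item Lemmas~\ref{lem:repair} and~\ref{lem:pure} replace it by a purely private mechanism at relative entropy $k$ from it, where $k$ is a small fraction of $n$. The new mechanism is only guaranteed to be accurate with probability $e^{-O(k)}$.
\item An accurate candidate can be selected if an $O(k)$-dimensional random projection of $F(X)$ is known approximately. Estimating this projection is a problem of the same kind. Its lower dimension allows much more noise, which makes the next relative entropy exponentially smaller. The recursion stops after at most $\log^*n$ levels, each costing $O(\epsilon_X)$ in privacy (Lemma~\ref{lem:weak}).
\item This gives accuracy with constant probability under all smooth priors at once. Tilting the prior away from the set of successful inputs shows that $X$ is close to that set, which gives the mean square bound (Lemma~\ref{lem:strong}).
\end{itemize}

\section{Identifiability versus Mutual-Information Privacy}
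Under Hamming distortion, and below a threshold depending on the prior, one mechanism optimizes both identifiability and mutual information \cite{WYZ}. An approximate form of this consistency holds under query distortion, with no threshold.

\begin{theorem}\label{thm:mi}
In Theorem~\ref{thm:main}, let $D_0=h(\epsilon+2\epsilon_X)$. The mechanism can be chosen so that, in addition,
\begin{equation}\label{eq:mi}
I(X;Y)\le\epsilon_{\mathrm m}^*(D_0)+\eta^2D_0.
\end{equation}
\end{theorem}

The distortion of this mechanism is at most $Ch(\epsilon)\le Ce^{2\epsilon_X}D_0$.

\begin{proof}
Put $\epsilon_0=\epsilon+2\epsilon_X$ and $\pi^y(x)=\mathcal E_{\epsilon_0}(y\mid x)$. Each $\pi^y$ is a product law in $x$, and all have the same entropy $H_0$. Moreover,
\[
-\ln\pi^y(x)=H_0+\epsilon_0\,(d(x,y)-D_0).
\]
If $\E\,d(X,Y')\le D_0$, then $H(X\mid Y')\le\E[-\ln\pi^{Y'}(X)]\le H_0$. Therefore $\epsilon_{\mathrm m}^*(D_0)\ge H(X)-H_0$.

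For each query, the proof of Theorem~\ref{thm:main} constructs $Y$ by post-processing a pair $(Y_0,Y_1)$. Here $Y_0$ is the output of $\mathcal E_{\epsilon_0}$, and the posterior $\mu$ of $X$ given the pair belongs to $\K_\eta(\pi^{Y_0})$. Draw $\xi\sim\pi^{Y_0}$ independently of $(X,Y_1)$ given $Y_0$. By Lemma~\ref{lem:info} and the triangle inequality,
\[
\E\,\KL(\mu\|\pi^{Y_0})\le\tfrac12\eta^2\,\E\,d(X,\xi)\le\eta^2D_0.
\]
Since $\E\,d(X,Y_0)=D_0$, we get $H(X\mid Y_0,Y_1)=H_0-\E\,\KL(\mu\|\pi^{Y_0})\ge H_0-\eta^2D_0$. So each of these query-dependent mechanisms satisfies \eqref{eq:mi}. Mutual information is convex and continuous in the mechanism, so \eqref{eq:mi} may be added to the constraints in the final minimax step of that proof.
\end{proof}

\section{Conclusions}
For priors with full support, the tradeoff of \cite{WYZ} persists when Hamming distortion is replaced by the mean squared error of the worst low-sensitivity query. The cost is a constant factor in distortion and an additive $O(\epsilon_X\log^*n)$ in the identifiability and differential privacy levels.

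We do not know whether the factor $\log^*n$ is necessary. The constant $C$ given by our proof is very large, so the result is an asymptotic one. It is also open whether such mechanisms can be implemented efficiently from the conditional probabilities of the prior.

\appendix
\section{Proofs}
In Lemmas~\ref{lem:info}--\ref{lem:strong}, $\pi=\pi_1\times\dots\times\pi_n$ is a fixed product law with full support, and $\xi\sim\pi$ is independent of $X$. For $X\sim p$, put $N(p)=\E\,d(X,\xi)$. We write $X_{-i}$ for the rows other than the $i$th, and $X^{(i)}$ for $X$ with its $i$th row replaced by $\xi_i$.

\begin{lemma}\label{lem:info}
If $X\sim p\in\K_a$, then for any observation $Z$,
\[
\KL(p\|\pi)+I(X;Z)\le\min\{a,a^2/2\}\,N(p)+\sum_iI(X_i;Z\mid X_{-i}).
\]
In particular, $\KL(p\|\pi)\le a^2N(p)/2$.
\end{lemma}
\begin{proof}
Tensorization of entropy \cite[Chapter 4]{BLM} states that $\KL(\mu\|\pi)\le\sum_i\E_\mu\KL(\mu(\cdot\mid X_{-i})\|\pi_i)$ for every law $\mu$. Applying it to the posteriors given $Z$ and averaging gives
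\[
\KL(p\|\pi)+I(X;Z)\le\sum_i\E\,\KL(p(\cdot\mid X_{-i})\|\pi_i)+\sum_iI(X_i;Z\mid X_{-i}).
\]
Write $p(\cdot\mid x_{-i})=w\pi_i$, so that $|\ln(w(s)/w(t))|\le a$. Adding the reverse divergence,
\[
\KL(w\pi_i\|\pi_i)\le\sum_{s\ne t}\pi_i(s)\pi_i(t)\,w(s)\ln\frac{w(s)}{w(t)}
=\frac12\sum_{s\ne t}\pi_i(s)\pi_i(t)\,(w(s)-w(t))\ln\frac{w(s)}{w(t)}.
\]
The middle expression is at most $a\Pr\{X_i\ne\xi_i\mid x_{-i}\}$. Since $|u-v|\le\frac{u+v}2|\ln(u/v)|$, the last one is at most $\frac{a^2}2\Pr\{X_i\ne\xi_i\mid x_{-i}\}$. Now average and sum over $i$.
\end{proof}

For $f\colon\Dn\to[0,\infty)$, define
\[
V_i^s(f)=\E\,\bigl(f(\xi)-e^sf(\xi')\bigr)_+,\qquad V^s(f)=\sum_iV_i^s(f),
\]
where $\xi'$ is $\xi$ with its $i$th row redrawn from $\pi_i$. Then $f$ is $s$-smooth exactly when $V^s(f)=0$.

\begin{lemma}\label{lem:repair}
For every $f\ge0$ and $\beta>0$, there is a $2\beta$-smooth $g$ with $\E_\pi g=\E_\pi f$ such that
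\[
\E_\pi|f-g|\le2V^\beta(f),\qquad\E_\pi f\ln\frac fg\le6\beta V^\beta(f)+2\int_\beta^\infty V^s(f)\,ds.
\]
\end{lemma}
\begin{proof}
Assume $f\not\equiv0$. Fix $i$ and let $\langle\cdot\rangle$ denote the mean under $\pi_i$. For $v\colon\mathcal D\to[0,\infty)$, consider
\[
t\longmapsto\langle(t-v)_+\rangle-\langle(v-e^{2\beta}t)_+\rangle.
\]
This function is continuous and nondecreasing, is nonpositive at $0$, and tends to infinity. It is also nonincreasing in $v$. Let $t\ge0$ be its largest root, and let $Tv$ be $v$ clipped to $[t,e^{2\beta}t]$. The root is nondecreasing and positively homogeneous in $v$. Hence $T$ preserves order, is positively homogeneous, and preserves the mean. For any $v,u\ge0$ it follows that
\begin{equation}\label{eq:ct}
\langle(Tv-e^sTu)_+\rangle\le\langle T\max\{v,e^su\}-T(e^su)\rangle=\langle(v-e^su)_+\rangle.
\end{equation}

Let $T_i$ apply $T$ in the $i$th row with the other rows held fixed. By \eqref{eq:ct}, $T_i$ does not increase $V_j^s$ for any $j\ne i$ and any $s$. Put $f_0=f$, $f_i=T_if_{i-1}$ and $g=f_n$. Then $V_i^{2\beta}(g)\le V_i^{2\beta}(f_i)=0$, so $g$ is $2\beta$-smooth and positive. Also $V_i^s(f_{i-1})\le V_i^s(f)$.

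Consider step $i$ with the other rows fixed. Let $v$ be the restriction of $f_{i-1}$, let $\bar v=\langle v\rangle$, and let $w=Tv$. We may assume $\bar v>0$. Put $U(s)=\E(v(A)-e^sv(A'))_+$ for independent $A,A'\sim\pi_i$. For $s\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\langle(v-e^s\bar v)_+\rangle\le U(s),\qquad\langle(e^{-s}\bar v-v)_+\rangle\le U(s).
\end{equation}
The mass moved is $\tau=\frac12\langle|v-w|\rangle=\langle(t-v)_+\rangle=\langle(v-e^{2\beta}t)_+\rangle$. If $t\ge e^{-\beta}\bar v$, the first bound in \eqref{eq:jensen} gives $\tau\le U(\beta)$. Otherwise the second one does. Averaging and summing over $i$ proves the first claim.

For the second claim, write
\[
\Bigl\langle v\ln\frac vg-w\ln\frac wg\Bigr\rangle=\Bigl\langle v\ln\frac vw-v+w\Bigr\rangle+\Bigl\langle(v-w)\ln\frac wg\Bigr\rangle.
\]
The last term is at most $4\beta\tau$, because $\ln(w/g)$ varies by at most $4\beta$ in this row. Since $t\le\bar v\le e^{2\beta}t$, each value of $w$ lies between $\bar v$ and the corresponding value of $v$. Thus, pointwise,
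\[
v\ln\frac vw-v+w=\int_w^v\ln\frac uw\,du\le\int_w^v\ln\frac u{\bar v}\,du
\le\beta|v-w|+\int_\beta^\infty\bigl[(v-e^s\bar v)_++(e^{-s}\bar v-v)_+\bigr]ds.
\]
By \eqref{eq:jensen}, the two terms total at most $6\beta U(\beta)+2\int_\beta^\infty U(s)\,ds$. Average over the other rows and sum over $i$. The left-hand sides telescope to $\E_\pi f\ln(f/g)$.
\end{proof}

\begin{lemma}\label{lem:pure}
Let $a>0$ and $X\sim p\in\K_a$. For a mechanism $M$, put
\[
\delta_M(s)=\sum_i\E\sum_y\bigl(M(y\mid X)-e^sM(y\mid X^{(i)})\bigr)_+.
\]
There is an $8a$-DP mechanism $L$, with positive entries if $M$ has positive entries, such that
\[
\E\,\TV(M_X,L_X)\le2\delta_M(a),\qquad\E\,\KL(M_X\|L_X)\le12a\,\delta_M(a)+2\int_a^\infty\delta_M(s)\,ds.
\]
\end{lemma}
\begin{proof}
Let $\phi=p/\pi$ and $f_y=\phi\,M(y\mid\cdot)$. Smoothness of $\phi$ gives $\sum_yV^s(f_y)\le\delta_M(s-a)$. Apply Lemma~\ref{lem:repair} with $\beta=2a$ to obtain $4a$-smooth functions $g_y$. Put $\psi=\sum_yg_y$ and $L(y\mid\cdot)=g_y/\psi$. Then $L$ is $8a$-DP and $\E_\pi\psi=1$. The claims follow from
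\begin{align*}
2\,\E\,\TV(M_X,L_X)&\le\sum_y\E_\pi|f_y-g_y|+\E_\pi|\psi-\phi|\le2\sum_y\E_\pi|f_y-g_y|,\\
\E\,\KL(M_X\|L_X)&=\sum_y\E_\pi f_y\ln\frac{f_y}{g_y}-\KL(\phi\pi\|\psi\pi).\qedhere
\end{align*}
\end{proof}

By \eqref{eq:ct}, $L$ depends continuously on $M$, so the construction can also be applied to a random $M$.

\begin{lemma}\label{lem:weak}
There is an absolute constant $C_0$ with the following property. Let $a>0$, $X\sim p\in\K_a$ and $N(p)\le N$, where $1\le N\le n$. For every query $F$, some $(16a\log^*n)$-DP mechanism has
\[
\Pr\{\|F(X)-F(Y)\|>C_0\sqrt N\}\le1/4.
\]
\end{lemma}
\begin{proof}
\textbf{Parameters.} Put $K=Na^2/(1+a)$, so that $\min\{a,a^2/2\}N\le2K$. Let $t_1=10^6$ and $t_{j+1}=e^{t_j/10}$, and note that $t_{j+1}\ge t_j^5$. Let $J$ be the least $j\ge1$ with $t_{j+1}^8>\min\{K,N\}$. Since $t_{j+1}/20\ge e^{t_j/20}$, we have $J\le\log^*n$. Define
\[
\rho_j=\frac K{2t_j^2N}\quad(1\le j\le J),\qquad k_j=\Bigl\lceil\frac K{t_j^8}\Bigr\rceil\le\frac{2K}{t_j^8}\quad(2\le j\le J).
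\]
Define radii by $r_1^2=18t_1^3N$, by $r_j^2=8N/t_j^5$ for $j\ge2$, and by $R_j=t_j^2r_j$. Then $R_{j+1}^2=8N/t_{j+1}\le r_j^2$, and $R_1=C_0\sqrt N$ with $C_0$ absolute.

\medskip\noindent\textbf{Projections.} Put $F_1=F$ and $F_{j+1}=A_jF_j$ for $j<J$, where the matrices $A_j$ are independent of each other and of $X$. The matrix $A_1$ has $k_2$ rows and independent centered Gaussian entries of variance $1/k_2$. For $j\ge2$, $A_j$ is $\sqrt{k_j/k_{j+1}}$ times the first $k_{j+1}$ rows of a uniformly random $k_j\times k_j$ orthogonal matrix. By rotation invariance, $A_{j-1}\cdots A_1$ has independent centered Gaussian entries of variance $1/k_j$.

For a fixed unit vector $u$, any $\theta>0$, and $k=k_{j+1}$,
\begin{equation}\label{eq:ball}
\E\|A_ju\|^2=1,\qquad\Pr\{\|A_ju\|\le\theta\}\le(\sqrt e\,\theta)^k.
\end{equation}
Indeed, $\|A_1u\|^2$ has the law of $\chi_k^2/k$. For $j\ge2$, so does the product of $\|A_ju\|^2$ with an independent $\chi^2_{k_j}/k_j$ variable. Jensen's inequality then gives $\E e^{-s\|A_ju\|^2}\le(1+2s/k)^{-k/2}$ in both cases. Apply Markov's inequality with $s=k/(2\theta^2)$.

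\medskip\noindent\textbf{Gaussian mechanisms.} Given $F_j$, let $M_j$ form $Z_j=F_j(x)+\rho_j^{-1/2}G_j$, with $G_j$ standard Gaussian, and output a posterior sample $\widetilde Y_j$ given $Z_j$. All entries of $M_j$ are positive. We claim that
\begin{equation}\label{eq:mse}
\E\|F_j(X)-F_j(\widetilde Y_j)\|^2\le r_j^2/t_j.
\end{equation}
For $j\ge2$, comparing the posterior mean with $Z_j$ in \eqref{eq:post} bounds the left side by $2k_j/\rho_j\le8N/t_j^6$.

For $j=1$, the Gaussian capacity bound gives
\[
I(X_i;Z_1\mid X_{-i})\le\frac{\rho_1}2\E\|F(X)-\E[F(X)\mid X_{-i}]\|^2\le\frac{\rho_1}2\E\|F(X)-F(X^{(i)})\|^2\le\frac{\rho_1}2\Pr\{X_i\ne\xi_i\}.
\]
So $I(X;Z_1)\le2K+\rho_1N/2$ by Lemma~\ref{lem:info}. The I-MMSE formula \cite{GSV} states that $I(X;Z_1)=\frac12\int_0^{\rho_1}\mathrm{mmse}(\rho)\,d\rho$, where $\mathrm{mmse}(\rho)$ is the least mean squared error for $F(X)$ at noise variance $1/\rho$. As this function is nonincreasing,
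\[
\mathrm{mmse}(\rho_1)\le4K/\rho_1+N\le9t_1^2N,
\]
and \eqref{eq:post} gives \eqref{eq:mse}.

\medskip\noindent\textbf{Purely private mechanisms.} Fix $x\sim x'$. Let $v=F_j(x)-F_j(x')$ and $\lambda=t_j/a$, so that $\rho_j\lambda(1+\lambda)\le1/2$. Given $v$, and on input $x$, the log-likelihood ratio $\ell$ of $Z_j$ between $x$ and $x'$ is Gaussian with mean $\rho_j\|v\|^2/2$ and variance $\rho_j\|v\|^2$. Hence
\[
\E e^{\lambda\ell}\le\E e^{\|v\|^2/4}\le\sqrt2.
\]
Here we used that $\|v\|\le1$ for $j=1$, and that $\|v\|^2$ is stochastically at most $\chi^2_{k_j}/k_j$ otherwise. Since $(1-e^{-u})_+\le e^{\lambda u}/(1+\lambda)$, data processing gives
\[
\E\sum_y\bigl(M_j(y\mid x)-e^sM_j(y\mid x')\bigr)_+\le\E(1-e^{s-\ell})_+\le\frac{\sqrt2\,e^{-\lambda s}}{1+\lambda}.
\]
Rows with $X_i=\xi_i$ contribute nothing to $\delta_{M_j}$, so $\E\,\delta_{M_j}(s)\le\sqrt2Ne^{-\lambda s}/(1+\lambda)$. Lemma~\ref{lem:pure} now yields a positive $8a$-DP mechanism $L_j$, determined by $F_j$, with
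\begin{equation}\label{eq:kl}
\E\,\KL(M_{j,X}\|L_{j,X})\le20Ke^{-t_j}=\frac{20K}{t_{j+1}^{10}},\qquad\E\,\TV(M_{j,X},L_{j,X})\le\frac{3N}{t_{j+1}^{10}}.
\end{equation}
These expectations are over $X$ and the matrices.

\medskip\noindent\textbf{The combined mechanism.} On input $x$, draw the matrices and then $Y_J\sim L_{J,x}$. For $j=J-1,\dots,1$, draw $Y_j$ from $L_{j,x}$ conditioned on
\[
S_j=\{y:\|F_{j+1}(y)-F_{j+1}(Y_{j+1})\|\le2\sqrt{t_j}\,r_j\}.
\]
Output $Y_1$. The set $S_j$ is nonempty and is determined by the matrices and $Y_{j+1}$. So each step is $16a$-DP for every value of the matrices, and the mechanism is $16aJ$-DP.

\medskip\noindent\textbf{Accuracy.} Let $\varphi_j=\Pr\{\|F_j(Y_j)-F_j(X)\|>R_j\}$. By the definition of $J$, \eqref{eq:kl} and Pinsker's inequality, $\E\,\TV(M_{J,X},L_{J,X})\le4/t_{J+1}$. With \eqref{eq:mse}, this gives $\varphi_J\le2/t_J$.

Let $j<J$. Write $t=t_j$, $k=k_{j+1}$, $\nu=L_{j,X}$ and $u_y=F_j(y)-F_j(X)$. The matrix $A_j$ is independent of $\nu$ and of the vectors $u_y$. Define
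\begin{gather*}
\mathcal G=\{y:\|u_y\|\le r_j\},\qquad\mathcal G'=\{y\in\mathcal G:\|A_ju_y\|\le\sqrt t\,r_j\},\\
\mathcal B=\{y:\|u_y\|>R_j,\ \|A_ju_y\|\le3\sqrt t\,r_j\}.
\end{gather*}
By \eqref{eq:mse}, \eqref{eq:kl} and Markov's inequality, except with probability $3/t$ we have $M_{j,X}(\mathcal G)\ge1/2$ and $\KL(M_{j,X}\|\nu)\le k$. In that case data processing gives
\[
k\ge\tfrac12\ln\frac1{\nu(\mathcal G)}-\ln2,
\]
so $\nu(\mathcal G)\ge e^{-2k}/4$. By \eqref{eq:ball}, each $y\in\mathcal G$ falls outside $\mathcal G'$ with probability at most $1/t$. Thus $\nu(\mathcal G')\ge\nu(\mathcal G)/2$ except with probability $2/t$. Combining these bounds, and applying \eqref{eq:ball} to $\mathcal B$,
\[
\Pr\{\nu(\mathcal G')<e^{-5k}\}\le5/t,\qquad\E\,\nu(\mathcal B)\le(5t^{-3/2})^k.
\]

Suppose that $\|F_{j+1}(Y_{j+1})-F_{j+1}(X)\|\le R_{j+1}$. Since $R_{j+1}\le r_j$, we have $\mathcal G'\subseteq S_j$, and every $y\in S_j$ with $\|u_y\|>R_j$ belongs to $\mathcal B$. The conditional probability of failure at level $j$ is then at most $\nu(\mathcal B)/\nu(\mathcal G')$. This holds however $Y_{j+1}$ depends on $A_j$. Since $5e^5\le\sqrt t$, we obtain
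\[
\varphi_j\le\varphi_{j+1}+\frac5t+(5e^5t^{-3/2})^k\le\varphi_{j+1}+\frac6{t_j}.
\]
Therefore $\varphi_1\le12/t_1\le1/4$.
\end{proof}

\begin{lemma}\label{lem:strong}
There is an absolute constant $C_1$ with the following property. Let $a\ge0$ and $1\le N\le n$, and suppose that $N(p')\le N$ for every $p'\in\K_{2a+1}$. For every query $F$, some $(128a\log^*n)$-DP mechanism has $\E\|F(X)-F(Y)\|^2\le C_1N$ under every prior in $\K_a$.
\end{lemma}
\begin{proof}
We start with an observation. Let $b>0$, and suppose that a set $\Omega$ has probability at least $1/2$ under every law in $\K_{2b}$. For $p\in\K_b$, the law proportional to $p(x)e^{b\,d(x,\Omega)}$ is in $\K_{2b}$, and it gives $\Omega$ probability $p(\Omega)/\E_pe^{b\,d(X,\Omega)}$. Hence $\E_pe^{b\,d(X,\Omega)}\le2$, and
\begin{equation}\label{eq:tilt}
\E_p\,d(X,\Omega)^2\le2/b^2.
\end{equation}

Put $\gamma=1/(8\sqrt N)$, and suppose first that $a<\gamma$. The Efron--Stein inequality \cite[Chapter 3]{BLM} gives $\E_\pi\|F-\E_\pi F\|^2\le N(\pi)/2\le N/2$. So $\Omega=\{x:\|F(x)-\E_\pi F\|\le2\sqrt N\}$ has $\pi(\Omega)\ge7/8$. By Lemma~\ref{lem:info} and Pinsker's inequality, every law in $\K_{2\gamma}$ is within total variation $1/8$ of $\pi$. Thus \eqref{eq:tilt} applies with $b=\gamma$. The mechanism that outputs a fixed element of $\Omega$ has error at most $4\sqrt N+d(X,\Omega)$, which proves this case.

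Now suppose that $a\ge\gamma$. Put $B=32a\log^*n$ and $R=C_0\sqrt N$. The probability that $\|F(X)-F(Y)\|>R$ is bilinear in the prior and the mechanism. By Lemma~\ref{lem:weak} and the minimax theorem, one $B$-DP mechanism $L$ makes it at most $1/4$ for all priors in $\K_{2a}$. Let $\Omega$ be the set of inputs on which the error of $L$ exceeds $R$ with probability at most $1/2$. By Markov's inequality, \eqref{eq:tilt} applies with $b=a$.

Output $y$ with probability
\[
\frac{L(y\mid x)\,e^{-B\|F(x)-F(y)\|}}{W(x)},
\]
where $W(x)$ is the normalizing sum. The numerators are $2B$-smooth, so this mechanism is $4B$-DP. The function $W$ is $2B$-smooth and is at least $e^{-BR}/2$ on $\Omega$. Hence
\[
\E\bigl[e^{B\|F(X)-F(Y)\|}\bigm|X\bigr]=\frac1{W(X)}\le2e^{B(R+2d(X,\Omega))}.
\]
As $u_+^2\le2e^u$, the positive part of $\|F(X)-F(Y)\|-R-2d(X,\Omega)$ has second moment at most $4/B^2$. By \eqref{eq:tilt}, the root mean squared error is at most $R+2\sqrt2/a+2/B\le(C_0+24)\sqrt N$.
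\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Apply Lemma~\ref{lem:strong} with $N=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a=\epsilon_X$ and $\epsilon_0=\epsilon+2a$, and fix a query $F$. Let $Y_0$ be the output of $\mathcal E_{\epsilon_0}$. Given $Y_0=y$, the posterior is proportional to $p_X\pi^y$, where $\pi^y(x)=\mathcal E_{\epsilon_0}(y\mid x)$ is a product law. It therefore belongs to $\K_a(\pi^y)$.

Under any $p'\in\K_{2a+1}(\pi^y)$, the odds that row $i$ differs from $y_i$, given the other rows, are at most $(m-1)e^{1-\epsilon}$. The expected distance to $y$ is thus at most $h(\epsilon-1)\le e\,h(\epsilon)$. By the triangle inequality,
\[
N(p')\le N:=\min\{n,4h(\epsilon)\}.
\]
If $h(\epsilon)\ge1$, let $Y_1$ be the output on $X$ of the mechanism in Lemma~\ref{lem:strong}, with reference law $\pi^{Y_0}$. Then $\E\|F(X)-F(Y_1)\|^2\le4C_1h(\epsilon)$. If $h(\epsilon)<1$, let $Y_1=Y_0$. Since $d(X,Y_0)$ is binomial with mean at most $h(\epsilon)$, the mean squared error is then at most $2h(\epsilon)$.

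In both cases, $Y_1$ is $(128a\log^*n)$-DP for each value of $Y_0$. So the pair $(Y_0,Y_1)$ is $(\epsilon+130a\log^*n)$-DP, and the posterior given the pair is in $\K_\eta(\pi^{Y_0})$. Draw $Y$ from that posterior. By \eqref{eq:post}, $(X,Y)$ is exchangeable and $\E\|F(X)-F(Y)\|^2\le Ch(\epsilon)$, with $C=\max\{8C_1,4\}$.

It remains to remove the dependence on $F$. The $(\epsilon+130a\log^*n)$-DP mechanisms that make $(X,Y)$ exchangeable form a compact convex set. The arrays $(\|F(x)-F(y)\|^2)_{x,y}$ given by queries form a bounded set. This set is convex, because $(\sqrt\theta F,\sqrt{1-\theta}F')$ is a query whenever $F$ and $F'$ are queries and $0\le\theta\le1$. The mean squared error is bilinear in the mechanism and the array. By the minimax theorem, one mechanism in the first set has mean squared error at most $Ch(\epsilon)$ for all queries. Its identifiability level is at most $\epsilon+130a\log^*n+a\le\epsilon+\eta$.
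\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\mathcal D=\{-1,1\}$ and $\alpha=\tanh(a/2)\in[a/3,a/2]$, so that $(1+\alpha)/(1-\alpha)=e^a$.

(a) Let $\theta=\tanh(\epsilon/2)$, $l=\lceil\ln n/\ln(1/\theta)\rceil$ and $r=\lfloor n/l\rfloor$. Choose $r$ disjoint blocks of $l$ rows, and let $\chi_b(x)$ be the product of the entries in block $b$. Draw a uniform sign $S$, and then draw $X$ from $2^{-n}\prod_b(1+S\alpha\chi_b(x))$. This prior has $\epsilon_X\le a$.

The function $f=\frac12\sum_b\chi_b$ is a query. Given $S$, it has mean $S\alpha r/2$ and variance at most $r/4$. So $Sf(X)\ge\alpha r/4$ with probability at least $7/8$ for large $n$.

Given $S$, the output of $\mathcal E_\epsilon$ has law $2^{-n}\prod_b(1+S\alpha\theta^l\chi_b)$. These two laws have total variation distance at most $r\alpha\theta^l\le1/2$. Any post-processing $Y$ therefore has $Sf(Y)\le0$ with probability at least $1/4$. Its mean squared error is at least $(\alpha r/4)^2/8$.

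(b) Assume throughout that $a^2n$ exceeds a large absolute constant. Random selection and Hoeffding's inequality give a set $\mathcal Z\subset\Dn$ of size $\lceil e^{\alpha^2n/64}\rceil$ with $z\cdot z'\le n/4$ for distinct $z,z'\in\mathcal Z$. Draw $Z$ uniformly from $\mathcal Z$, and then draw $X$ from $p_Z$, where $p_z(x)=\prod_i(1+\alpha z_ix_i)/2$. Again $\epsilon_X\le a$. Define
\[
\Omega_z=\{x:x\cdot z\ge3\alpha n/4,\ \ x\cdot z'\le\alpha n/2\text{ for all }z'\in\mathcal Z\setminus\{z\}\}.
\]
Hoeffding's inequality gives $p_z(\Omega_z)\ge1-|\mathcal Z|e^{-\alpha^2n/32}\ge3/4$. Distinct sets $\Omega_z$ are at distance at least $\alpha n/8$.

Let $r=\lfloor\alpha n/16\rfloor$ and $F_z(x)=(r-d(x,\Omega_z))_+$. The supports of different functions $F_z$ are disjoint and nonadjacent, so $F=(F_z)_{z\in\mathcal Z}$ is a query. Suppose that the query distortion is at most $r^2/4$. With probability at least $1/2$, we have both $X\in\Omega_Z$ and $\|F(X)-F(Y)\|<r$. Then $Z$ is the only index with $F_Z(Y)>0$. Fano's inequality gives
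\[
I(X;Y)\ge I(Z;Y)\ge\tfrac12\ln|\mathcal Z|-\ln2\ge\alpha^2n/256.
\]
Finally, suppose that the mechanism $M$ is $\epsilon$-DP, so that $\KL(M_x\|M_{x'})\le\epsilon\,d(x,x')$. Each $p_z$ can be coupled with the uniform law at expected distance $\alpha n/2$. Comparing with the output on a uniform input, and using convexity of relative entropy, gives $I(Z;Y)\le\epsilon\alpha n/2$. Hence $\epsilon\ge\alpha/128$.
\end{proof}

\end{document}
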